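# Time-Uniform Privacy and Generalization with One Stochastic Gradient per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** On non-convex losses, privacy and stability bounds for noisy stochastic gradient descent either grow with the training time, or depend on mixing or geometric constants. We give a discretization of Langevin dynamics that has neither drawback. Each step uses the gradient of one example, only to bias the sign of the injected noise, and has an exponentially distributed length. For any Lipschitz loss with values in $[0,1]$, $n$ examples and inverse temperature $\beta$, the iterate released after a random number of steps with mean $T$ is differentially private with $\varepsilon=\tilde O(\beta^{3/2}/n)$. This bound does not depend on $T$, the dimension or the Lipschitz constant, and it holds whether or not the chain has mixed. The expected generalization gap is $O(\beta^{3/2}/n)$. The chain is not reversible, and we show that this is unavoidable at a fixed batch size.

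## 1 Introduction

Adding noise to stochastic gradient descent is the usual way to limit what a model reveals about its training set. It gives stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) and differentially private SGD (Abadi et al., 2016). The standard analysis charges for every step, so its guarantees become vacuous in long runs, even if only one iterate is released.

For smooth convex losses, the privacy loss of the last iterate eventually stops growing (Chourasia et al., 2021; Altschuler and Talwar, 2022). The non-convex case is much less satisfactory. Time-uniform privacy bounds depend on the diameter of the domain and the regularity of the loss (Asoodeh and Diaz, 2023; Chien and Li, 2025). For unrestricted losses, hiding the intermediate iterates of private SGD gains nothing (Annamalai, 2024). Time-uniform generalization bounds either scale with gradient norms at rate $n^{-1/2}$ (Mou et al., 2018), or contain mixing constants that can be exponentially large (Li et al., 2020; Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023).

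An exact draw from the Gibbs distribution is $2\beta/n$-differentially private for every loss in $[0,1]$ (McSherry and Talwar, 2007). High-accuracy samplers with stochastic queries inherit this guarantee approximately (Gopi et al., 2022; Chen et al., 2026), but only after they have mixed. The closest earlier result is by Harel et al. (2025). They bound the generalization gap by about $\sqrt{\beta/n}$ at all times, for any Markov process with a Gibbs stationary distribution. This covers the Langevin diffusion, but not SGLD, and it gives no privacy guarantee that improves with $n$.

This leaves a natural question. *Is there a Langevin algorithm, as cheap per step as SGLD, whose privacy loss on non-convex problems is at most $\mathrm{poly}(\beta)/n$ however long it runs?* We answer it affirmatively, with three results:

- A chain that reads a fixed, small number of random examples per step cannot satisfy detailed balance, unless it never changes the loss (Section 3).
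- There is an irreversible discretization of Langevin dynamics with batch size one that keeps the Gibbs distribution exactly invariant. It mixes at the rate given by the diffusion's Poincaré constant (Section 4).
- Stopped at a random time of any mean, this chain is private with $\varepsilon=\tilde O(\beta^{3/2}/n)$, and generalizes at the same rate (Section 5, Appendix A). This is our main result.

We assume no convexity, smoothness or isoperimetry for the last result. Two features of it should be kept in mind: it concerns a modified update rather than SGLD itself, and the number of steps is random and must stay secret.

## 2 Background: Langevin training

The parameter $x$ lies in a box in $\mathbb R^d$ and is initialized uniformly. Appendix C treats Gaussian initialization with weight decay. Each loss $\ell(\cdot,z)$ takes values in $[0,1]$ and is $G$-Lipschitz. For a data set $S=(z_1,\dots,z_n)$ and $\beta\ge1$, let

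$$U(x)=\frac\beta n\sum_{i=1}^n\ell(x,z_i),\qquad \pi=e^{-U},\qquad \bar\pi=\pi\Big/\int\pi .$$

Integrals and densities are taken with respect to the uniform probability measure, so the initial density is $1$. The Langevin diffusion $dx=-\nabla U\,dt+\sqrt2\,dW$, reflected at the boundary, has the Gibbs distribution $\bar\pi$ as its stationary law.

To deal with the boundary, we reflect the losses across the faces of the box. This gives $G$-Lipschitz functions on a torus. We run the algorithm there and fold its output back into the box. Gradients exist almost everywhere, which is enough because every iterate has a density.

We fix a horizon $T\ge1$ and a failure probability $\delta\in(0,1)$, and put $m=\lceil\log(4/\delta)\rceil$. The released iterate is $x_K$. Here $K$ is a sum of $m$ independent geometric variables on $\{0,1,\dots\}$, each of mean $T/m$. So $\mathbb EK=T$, and for large $T$ the standard deviation of $K$ is about $T/\sqrt m$. Random run lengths of this kind are also used in private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022).

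## 3 Reversible minibatch chains cannot learn

The usual way to make $\bar\pi$ stationary is to enforce detailed balance. Existing methods do so with occasional passes over the full data set (Garriga-Alonso and Fortuin, 2021), or with batches of random size (Zhang et al., 2020). We first observe that they have no alternative.

A *batch-$b$ chain* draws $b$ examples uniformly, with or without replacement. It then applies a Markov kernel that depends on the data only through these examples. The kernel may use their loss values, their derivatives and any accept/reject test.

**Theorem 1.** *Let $n\ge2b+1$, $\ell(\cdot,0)=0$ and $\ell(\cdot,1)=f$. Suppose a batch-$b$ chain is reversible with respect to $\bar\pi$ for every $S\in\{0,1\}^n$. Then, from almost every starting point, it almost surely leaves the value of $f$ unchanged.*

*Proof.* Suppose $S$ contains $j$ ones. The probability of each batch in $\{0,1\}^b$ is a polynomial in $j$ of degree at most $b$. Choose a symmetric measure on pairs $(x,y)$ that dominates the joint laws of a uniform $x$ and its successor $y$ under all $2^b$ kernels. The transition density $p_j(x,y)$ with respect to this measure is then also a polynomial in $j$ of degree at most $b$.

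For almost every $(x,y)$, detailed balance says that

$$p_j(x,y)\,e^{\omega j}-p_j(y,x)=0\quad\text{for }j=0,\dots,n,\qquad \omega=\beta\,(f(y)-f(x))/n .$$

As a function of real $j$, the left side has at least $2b+2$ zeros. Differentiate it $b+1$ times. By Rolle's theorem, the polynomial $(\omega+\partial_j)^{b+1}p_j(x,y)$ has $b+1$ zeros, so it vanishes identically. If $\omega\ne0$, comparing leading coefficients gives $p_j(x,y)=0$ for all $j$. ∎

## 4 Flipping the noise gives an exact irreversible chain

Let $\nu$ be a product distribution on $\mathbb R^d$. Each coordinate has a symmetric $C^1$ density with variance $1$, support in $[-3,3]$ and Fisher information at most $2$. The raised cosine density with variance $1$ is an example. Write $\operatorname{clip}$ for the projection onto $[-\frac12,\frac12]$. One step from $x_k$, with step size $h$, is

$$\text{draw }v\sim\nu,\quad \tau\sim\mathrm{Exp}(1),\quad i\sim\mathrm{Unif}\{1,\dots,n\},\tag{N}$$

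$$v\leftarrow-v\quad\text{with probability }\ \tfrac12+\tfrac12\operatorname{clip}\big(\sqrt h\,\beta\,v\cdot\nabla\ell(x_k,z_i)\big),\tag{F}$$

$$x_{k+1}=x_k+\sqrt h\,\tau\,v.\tag{A}$$

We call this *flipped-noise Langevin dynamics* (FLD), and denote its kernel by $P$.

The ingredients have precedents. Biasing the sign of the noise is the mechanism of the Barker proposal (Livingstone and Zanella, 2022) and of its approximate stochastic gradient version (Mauri and Zanella, 2024). FLD is the jump chain of a piecewise deterministic process, and such processes are known to stay exact under subsampling (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Michel et al. (2020) draw new directions from gradient-dependent laws. Zhang and Cutkosky (2024) use exponential step lengths, and the integration by parts below, in optimization.

**Drift and noise.** Write $D=\sqrt h\,v\cdot\nabla$ and $c_z=\beta D\ell(\cdot,z)$. Let $\bar c=\frac1n\sum_i\operatorname{clip}(c_{z_i})$, which is odd in $v$. After step (F), the direction has law

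$$(1-\bar c(x,v))\,\nu(dv).\tag{1}$$

Without clipping, $\bar c=DU$. The increment then has mean $-h\nabla U$ and second moment $2hI$, so FLD discretizes the Langevin diffusion with time step $h$.

**Step size.** We assume from now on that

$$h\le\frac1{72\,\beta^2G^2\Lambda},\qquad \Lambda=\min\Big\{\frac d2,\ \beta+2\log\frac{10nT}\delta\Big\}.\tag{2}$$

The first choice of $\Lambda$ works for all $T$ and $\delta$ at once. The second does not depend on the dimension.

Let $\mathbb E_v$ denote expectation under $\nu$. We measure the effect of clipping by $\zeta=\sup_{x,z}\mathbb E_v\big[|c_z|\,;\,|c_z|>\tfrac12\big]$. If $\Lambda=d/2$, then $|c_z|\le3\sqrt{hd}\,\beta G\le\frac12$, so $\zeta=0$. Otherwise $\Lambda\ge1$, and Hoeffding's inequality gives $\nu(|c_z|>s)\le2e^{-4\Lambda s^2}$. Integrating this tail gives $\zeta\le2e^{-\Lambda}$. In both cases,

$$\zeta\le\frac{e^{-\beta}\delta^2}{50\,n^2T^2}.\tag{3}$$

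**Theorem 2.** *We have $\|\bar\pi P-\bar\pi\|_1\le\zeta$. In particular, $\bar\pi$ is exactly invariant if $h\le1/(36\,d\beta^2G^2)$.*

*Proof.* For fixed $v$, step (A) maps a density $f$ to

$$R_vf(x)=\int_0^\infty e^{-\tau}f(x-\sqrt h\,\tau v)\,d\tau .$$

If $f$ is Lipschitz, integration by parts gives $R_v(f+Df)=f$. Since $(1-DU)\pi=\pi+D\pi$, equation (1) yields

$$\pi P=\mathbb E_vR_v[(1-\bar c)\pi]=\pi+\mathbb E_vR_v[(DU-\bar c)\pi].$$

The operator $R_v$ is a contraction in $L^1$, and $\mathbb E_v|DU-\bar c|\le\zeta$. ∎

**Generalization at fixed times.** The bound of Harel et al. (2025) now carries over, as it would for any exact sampler. Suppose the examples are i.i.d. For any test loss with values in $[0,1]$, let $\operatorname{gap}(x)$ be its population mean minus its empirical mean.

Because $1\le e^\beta\pi\le e^\beta$, the density of $x_k$ is at most $e^\beta+e^\beta|\pi P^k-\pi|$. Hoeffding's inequality and Theorem 2 give $\Pr(\operatorname{gap}(x_k)>t)\le e^{\beta-2nt^2}+e^\beta k\zeta$. So, with probability at least $1-\delta$,

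$$\operatorname{gap}(x_k)\le\sqrt{\frac{\beta+\log(2/\delta)}{2n}}.$$

This holds for each $k\le T$, and for each $k$ when $\zeta=0$.

**Mixing.** Stability would be of little use if it came from a chain that does not move. Let $C_P$ be the Poincaré constant of $\bar\pi$ on the box, which is the relaxation time of the diffusion. The next result, proved in Appendix B, shows that FLD relaxes in $O(1+C_P/h)$ steps.

**Theorem 3.** *Let $k_0=\lceil44\,(1+C_P/h)(\beta+2m)\rceil$. If $T\ge15k_0$, then the law of $x_K$ is within $\delta$ of $\bar\pi$ in total variation.*

## 5 The privacy loss does not grow with training time

For non-convex losses, $C_P$ can be exponential in $\beta$, so a practical run may end long before it mixes. Our main theorem covers such runs too.

**Theorem 4.** *Assume (2). Let $S$ and $S'$ differ in one example, and let $\mu,\mu'$ be the corresponding laws of $x_K$. Then, for every event $A$,*

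$$\mu'(A)\le e^\varepsilon\big(\mu(A)+\delta\big),\qquad \varepsilon=\frac{36\,\beta}n\Big(\sqrt{\beta m}+m\Big).$$

*That is, FLD is $(\varepsilon,e^\varepsilon\delta)$-differentially private. Moreover,*

$$\mathrm{TV}(\mu,\mu')\le\frac\beta n\big(14\sqrt\beta+2m\big),$$

*and for i.i.d. data the same quantity bounds $|\mathbb E\operatorname{gap}(x_K)|$.*

Taking $\delta$ constant gives the generalization rate $O(\beta^{3/2}/n)$.

Informally, the chain leaks information only while it dissipates entropy relative to $\pi$, and it can dissipate at most $\beta$ in total. To make this precise, we interpolate between $S$ and $S'$ in an idealized process without clipping.

**The ideal process.** Let $U,U'$ be the potentials of $S,S'$, and set

$$\varphi=U-U',\qquad U_\theta=U-\theta\varphi\ \ (0\le\theta\le1),\qquad \eta=\beta/n,$$

$$q(x,v)=\max\Big\{1,\ 2\max_{z\in S\cup S'}|c_z(x,v)|\Big\},\qquad w_\theta=q-DU_\theta .$$

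The function $q$ is bounded, even in $v$, and independent of $\theta$. We have

$$0\le U_\theta\le\beta,\qquad \tfrac12q\le w_\theta\le\tfrac32q,\qquad|\varphi|\le\eta,\qquad|D\varphi|\le q/n\le\eta q.\tag{4}$$

A particle starts at rest at a uniform point, and evolves in continuous time.

- At rest at $x$, it takes off in direction $v$ at rate $w_\theta(x,v)\,\nu(dv)$.
- In flight, it moves with velocity $\sqrt h\,v$ and lands at rate $q(x,v)$.
- While it is at rest, an independent clock rings at rate $\lambda=m/T$.

Let $\rho^\theta$ be the density of its position at the $m$-th ring. The following estimate is the core of the proof, and we derive it in Appendix A.

**Lemma 5.** *The map $\theta\mapsto\rho^\theta$ is continuously differentiable in $L^\infty$. The score $Z=\partial_\theta\log\rho^\theta$ satisfies*

$$\int e^{tZ}\rho^\theta\le\exp\big(128\,\beta\eta^2t^2+4m\eta|t|\big)\qquad\text{for }|t|\le\frac1{32\eta}.$$

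*Between consecutive rings, the expected occupation densities at rest and in flight are at most $e^\beta/\lambda$.*

*Proof of Theorem 4.* We first compare FLD with the ideal process. Replace the take-off rate by $1-\bar c$ and the landing rate by $1$. The total take-off rate is then $1$, so the number of flights between rings is geometric with mean $T/m$. By (1), this process outputs exactly $x_K$.

Its rates agree with those of the ideal process at $\theta=0$ wherever $q=1$. Elsewhere, the take-off rates differ by at most $\frac32q$ and the landing rates by at most $q$. Also, $\mathbb E_v[q\,;\,q>1]\le2(n+1)\zeta$.

Couple the two processes until their first different jump. The probability of such a jump is at most the expected integral of the rate differences along the ideal path. By the occupation bound and (3),

$$\mathrm{TV}(\mu,\rho^0)\le m\cdot\frac{e^\beta}\lambda\cdot\frac52\cdot2(n+1)\zeta\le\frac\delta{4n}.\tag{5}$$

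The same bound holds for $\mu'$ and $\rho^1$.

Next, fix an event $A$ and let $p(\theta)=\rho^\theta(A)$. Suppose that $p(\theta)\ge\delta/2$, so that $p(\theta)\ge e^{-m}$. Jensen's inequality and Lemma 5 give, for $0<t\le1/(32\eta)$,

$$(\log p)'=\mathbb E[Z\mid A]\le\frac1t\log\frac{\mathbb Ee^{tZ}}p\le\frac mt+128\,\beta\eta^2t+4m\eta .$$

Choose $t=\min\{1,2\sqrt{m/\beta}\}/(32\eta)$. The right side is then at most $\eta(24\sqrt{\beta m}+36m)\le\varepsilon$. Hence $p(1)\le e^\varepsilon\max\{p(0),\delta/2\}$. Together with (5), this proves the privacy claim.

Finally, use $e^{t|Z|}\le e^{tZ}+e^{-tZ}$ with $t=1/(32\eta\sqrt\beta)$. Jensen's inequality gives $\mathbb E|Z|\le27\eta\sqrt\beta+4m\eta$. We have $\mathrm{TV}(\rho^0,\rho^1)\le\frac12\int_0^1\mathbb E|Z|\,d\theta$, and (5) adds at most $\eta/2$. This proves the total variation bound. The bound on the expected gap follows by exchanging a training example with an independent test example (Bousquet and Elisseeff, 2002). ∎

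## 6 Conclusion

We have given a Langevin algorithm that uses one stochastic gradient per step, and whose privacy loss and generalization gap on bounded non-convex losses are $\tilde O(\beta^{3/2}/n)$ at every horizon. For privacy, the price of not having mixed is at most a factor $\tilde O(\sqrt\beta)$ over an exact Gibbs sample. The dimension and the Lipschitz constant affect only the step size.

We have not shown that the factor $\sqrt\beta$, or the factor $\Lambda$ in the step size, is necessary. It also remains open whether Theorem 4 holds for FLD with a deterministic number of steps.

## Appendix A. Score calculation for the ideal process

We prove Lemma 5. We drop the index $\theta$, write $\pi=e^{-U_\theta}$, and use a dot for $\partial_\theta$. Thus $\dot\pi=\varphi\pi$ and $\dot w=D\varphi$. Identities hold almost everywhere, and $D$ denotes the derivative along the line of flight. The definition of $w$ gives

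$$(q+D)\pi=w\pi,\qquad \mathbb E_vw=\mathbb E_vq.\tag{6}$$

**Balance equations.** Consider the period between two rings. Let $\rho_-$ and $\rho$ be the densities of the position at its start and end. The occupation density at rest is $\rho/\lambda$. Denote the one in flight, with respect to $dx\,\nu(dv)$, by $F/\lambda$. Conservation of mass gives

$$(q+D)F=w\rho,\qquad \lambda(\rho-\rho_-)=\mathbb E_v[qF-w\rho]=-\mathbb E_vDF.\tag{7}$$

Put $u=\rho/\pi$, $u_-=\rho_-/\pi$ and $a=F/\pi$. By (6), these equations become

$$Da=w(u-a),\qquad \lambda(u-u_-)=\mathbb E_v[qa-wu]=\mathbb E_v[q(a-u)].\tag{8}$$

The first equation says that $a$ is an average of $u$ over the ray behind $x$. The second says that

$$u=\frac{\lambda u_-+\mathbb E_v[qa]}{\lambda+\mathbb E_vq}.$$

Since $q$ is bounded, the right side is a strict $L^\infty$ contraction in $u$. Its Neumann series sums over the number of flights, so its fixed point is the ratio $\rho/\pi$ of the process.

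Initially $u_-=e^{U_\theta}\in[1,e^\beta]$. By induction over the periods,

$$1\le u\le e^\beta,\qquad 1\le a\le e^\beta.\tag{9}$$

As $\pi\le1$, this proves the occupation bound.

The operator $(q+D)^{-1}$ is bounded on $L^\infty$ and does not depend on $\theta$. So the contraction depends smoothly on $\theta$ in operator norm, and $u$, $F$ and $DF$ are continuously differentiable in $\theta$ as elements of $L^\infty$. All the functions to which we apply $D$ below are therefore bounded and Lipschitz along lines of flight.

**Pairing each flight with its reverse.** Comparing a move with its momentum-negated reverse is the device behind Metropolis corrections for samplers with momentum (Horowitz, 1991; Garriga-Alonso and Fortuin, 2021). Here we use it to remove a part of $\dot F$ that carries no net flux. Let

$$\check a(x,v)=a(x,-v),\qquad g=\min\{a,\check a\}.$$

By (8), $D\check a=-w(x,-v)(u-\check a)$. With (4), this gives $|Dg|\le\frac32q|u-g|$. Since $g$ is even in $v$ and $D$ is odd,

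$$\mathbb E_vD(\pi\varphi g)=0.\tag{10}$$

Define $\sigma=\dot u/u$, so that $\dot\rho=\rho(\sigma+\varphi)$, and define $\sigma_-$ in the same way. Define $s$ by $Fs=\dot F-\pi\varphi g$. From (7) and (6),

$$(q+D)\dot F=w\rho(\sigma+\varphi)+\rho\,D\varphi,\qquad (q+D)(\pi\varphi g)=\pi\big(w\varphi g+g\,D\varphi+\varphi\,Dg\big).$$

Subtracting, we obtain

$$(q+D)(Fs)=w\rho\sigma+\pi r,\qquad r=(w\varphi+D\varphi)(u-g)-\varphi\,Dg.\tag{11}$$

The residual $r$ vanishes at equilibrium, where $u=g$. In general, (4) gives

$$|r|\le4\eta q\,|u-g|.\tag{12}$$

Combining (11) with the first equation of (7) gives

$$a\,Ds=wu(\sigma-s)+r.\tag{13}$$

Now differentiate the second equation of (7). By (10), we may replace $\dot F$ by $Fs$, so $\lambda(\dot\rho-\dot\rho_-)=\mathbb E_v[qFs-w\rho\sigma-\pi r]$. Subtract $\sigma$ times the undifferentiated equation, and divide by $\pi$:

$$\lambda\big[u\varphi+u_-(\sigma-\sigma_--\varphi)\big]=\mathbb E_v\big[qa(s-\sigma)-r\big].\tag{14}$$

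**An energy identity.** Fix $|t|\le1/(32\eta)$, and let

$$\gamma=128\,t^2\eta^2,\qquad N_0=u^\gamma e^{t\sigma},\qquad N_1=a^\gamma e^{ts}.$$

The powers $u^\gamma$ and $a^\gamma$ supply the dissipation that will pay for $r$. By (7), (8) and (13),

$$D(FN_1)=\pi N_1\big[wu-qa+t\,wu(\sigma-s)+tr+\gamma w(u-a)\big].\tag{15}$$

For each $v$, this integrates to zero over the torus. Next, define

$$J=N_0\big[(1+\gamma)(u-u_-)+t\,u_-(\sigma-\sigma_--\varphi)+t\,u\varphi\big].$$

By (8) and (14),

$$\lambda J=N_0\,\mathbb E_v\big[qa-wu+\gamma q(a-u)+t\,qa(s-\sigma)-tr\big].\tag{16}$$

Multiply (16) by $\pi$, add the $\nu$-average of (15), and integrate. Put $y=N_1/N_0$, so that $t(s-\sigma)=\log y-\gamma\log(a/u)$. We obtain $\lambda\int\pi J=\int\pi N_0\,\mathbb E_vI$, where

$$I=-qa\,H(1,y)-wu\,H(y,1)+tr(y-1)-\gamma q\,H(a,u)-\gamma wy\,H(u,a),$$

and $H(a,u)=a\log(a/u)-a+u\ge0$.

**Dissipation absorbs the residual.** We claim that $\mathbb E_vI\le0$. Let $\xi=|y-1|$. We use the elementary inequalities

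$$H(a,u)\ge(\sqrt a-\sqrt u)^2,\qquad \min\{H(1,y),H(y,1)\}\ge\frac{\xi^2}{2\max\{1,y\}}\ge\frac{\xi^2}{2(1+\xi)}.$$

With $w\ge q/2$ and (12), they give

$$\frac Iq\le\underbrace{-\frac{(a+u)\,\xi^2}{4(1+\xi)}+4|t|\eta\,|u-g|\,\xi}_{Q}\;-\;\gamma(\sqrt a-\sqrt u)^2 .$$

If $\xi\ge1$, then $Q\le0$, because $4|t|\eta\le\frac18$ and $|u-g|\le a+u$. If $\xi\le1$, the first term of $Q$ is at most $-(a+u)\xi^2/8$. Maximizing over $\xi$ and using $g\le a$, we get

$$Q\le32\,t^2\eta^2\,\frac{(u-g)^2}{u+g}\le64\,t^2\eta^2(\sqrt g-\sqrt u)^2 .$$

Since $g$ equals $a$ or $\check a$, in both cases

$$I\le\frac{\gamma q}2\Big[(\sqrt{\check a}-\sqrt u)^2-(\sqrt a-\sqrt u)^2\Big].$$

The right side is odd in $v$, which proves the claim. Hence $\int\pi J\le0$.

**Iterating over the periods.** The function

$$\Psi(u,p)=u^{1+\gamma}e^{tp/u}=\Big(u\,e^{tp/((1+\gamma)u)}\Big)^{1+\gamma}$$

is jointly convex for $u>0$, being an increasing convex function of a perspective function. Its tangent inequality at $(u,u\sigma)$ reads

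$$\Psi(u,u\sigma)-\Psi\big(u_-,u_-(\sigma_-+\varphi)\big)\le N_0\big[(1+\gamma)(u-u_-)+t\,u_-(\sigma-\sigma_--\varphi)\big].$$

Because $\Psi(u,u\sigma)=uN_0$, it follows that

$$J\ge(1+t\varphi)\,\Psi(u,u\sigma)-e^{t\varphi}\,\Psi(u_-,u_-\sigma_-).$$

Let $M_j$ be the value of $\int\rho\,u^\gamma e^{t\sigma}$ at the $j$-th ring. Then $\int\pi J\le0$ gives

$$(1-|t|\eta)\,M_j\le e^{|t|\eta}M_{j-1}.$$

Initially $\rho=1$ and $\sigma=-\varphi$, so $M_0\le e^{\gamma\beta+|t|\eta}$. At the last ring, $Z=\sigma+\varphi$, and $u\ge1$ by (9). Therefore

$$\int e^{tZ}\rho\le e^{|t|\eta}M_m\le e^{\gamma\beta+2|t|\eta}\Big(\frac{e^{|t|\eta}}{1-|t|\eta}\Big)^m\le e^{\gamma\beta+4m|t|\eta},$$

where the last step uses $m\ge2$ and $|t|\eta\le1/32$. This proves Lemma 5. ∎

## Appendix B. Mixing time of FLD

We prove Theorem 3. Let $f$ be a function from the box to $[0,1]$, extended to the torus by reflection. The kernel $P$ preserves this class of functions. Variances below are taken under $\bar\pi$.

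Let $\Gamma=P(f^2)-(Pf)^2$. Applying Theorem 2 to the function $(f-\bar\pi f)^2$ gives

$$\operatorname{Var}(Pf)+\bar\pi\Gamma\le\operatorname{Var}(f)+\zeta.\tag{17}$$

Let $\bar f(x)=\mathbb E[f(x+\sqrt h\,\tau v)\mid\tau\ge1]$, where $v\sim\nu$ is not flipped. The law (1) dominates $\nu/2$, and $\Pr(\tau\ge1)=1/e$. Hence

$$\mathbb E\big[(f(x+\sqrt h\,\tau v)-Pf(x))^2\,\big|\,\tau\ge1\big]\le2e\,\Gamma(x).$$

In particular, $(\bar f-Pf)^2\le2e\Gamma$. The vector $\nabla\log\nu(v)$ has mean zero and covariance at most $2I$, and

$$\nabla\bar f(x)=-\mathbb E\Big[\big(f(x+\sqrt h\,\tau v)-Pf(x)\big)\frac{\nabla\log\nu(v)}{\sqrt h\,\tau}\,\Big|\,\tau\ge1\Big].$$

Applying Cauchy–Schwarz in each unit direction gives $|\nabla\bar f|^2\le4e\Gamma/h$. The Poincaré inequality for $\bar f$ now yields

$$\operatorname{Var}(Pf)\le2\,\bar\pi\big[(Pf-\bar f)^2\big]+2\operatorname{Var}(\bar f)\le\kappa\,\bar\pi\Gamma,\qquad\kappa=22\,(1+C_P/h).$$

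Substituting this into (17) and iterating gives $\operatorname{Var}(P^kf)\le e^{-k/(2\kappa)}+k\zeta$.

The initial density is at most $e^\beta\bar\pi$, and $|\bar\pi P^kf-\bar\pi f|\le k\zeta$. So, for $k\ge k_0$, Cauchy–Schwarz gives

$$|\mathbb Ef(x_k)-\bar\pi f|\le\big(\delta^2/16+e^\beta k\zeta\big)^{1/2}+k\zeta .$$

By concavity, $\mathbb EK=T$ and (3), the right side has mean at most $\delta/2$ at $k=K$.

It remains to bound the probability of stopping early. Since $m\le k_0$, we have $1-e^{-m/k_0}\ge m/(2k_0)$. Thus

$$\Pr(K<k_0)\le e^m\,\mathbb Ee^{-mK/k_0}\le\Big(\frac{2e\,k_0}T\Big)^m\le e^{-m}\le\frac\delta4 .$$

Adding the two bounds proves the theorem. ∎

## Appendix C. Gaussian initialization and weight decay

Let the parameter space be $\mathbb R^d$, with $x_0\sim\mathcal N(0,I)$ and $\nu=\mathcal N(0,I)$. Replace step (A) by

$$x_{k+1}=x_k\cos(\sqrt h\,\tau)+v\sin(\sqrt h\,\tau).$$

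This discretizes $dx=-(x+\nabla U)\,dt+\sqrt2\,dW$. Take densities with respect to the Gaussian measure, and let $D=\sqrt h\,(v\cdot\nabla_x-x\cdot\nabla_v)$.

The proofs of Theorems 2 and 4 use two properties of the flow generated by $D$. It preserves the reference measure on $(x,v)$, and negating $v$ reverses it. The rotation above has both. The tail bound behind (3) also holds for Gaussian $v$.

The rate $q$ is now unbounded. However, it is bounded on each orbit, and $\sup_x\mathbb E_vq<\infty$. The operator $f\mapsto(q+D)^{-1}(qf)$ has norm at most $1$ on $L^\infty$, and all derivatives along the flow in Appendix A are $O(q)$. So the contraction argument and the integration of (15) remain valid. Theorem 4 and the inequality in Theorem 2 therefore hold with $\Lambda=\beta+2\log(10nT/\delta)$.

For exact invariance, replace $\sqrt h$ in steps (F) and (A), and in $D$, by

$$\min\Big\{\sqrt h,\ \frac1{2\beta G\sqrt{|x|^2+|v|^2}}\Big\}.$$

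This speed is even in $v$ and constant on orbits, so the flow keeps both properties. Clipping never occurs, so $\zeta=0$ and $q=1$. Theorem 4 then holds for all $h$, $T$ and $\delta$.
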